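# WHEN CAN HARM BE REMOVED? MINIMAX RATES FOR CORRECTING MODEL UPDATES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

How much reference data does it take to make an optimizer update harmless? A recent detection–correction theorem shows that, for one protected loss, a helpful correction can need far fewer examples than a decision about harm. It does not say whether the correction removes the harm, how far it moves the update, or what happens with several protected losses. We determine the minimax sample complexity of correction and of certified removal, up to universal constants, for any number $m$ of objectives and assuming only finite gradient covariance. Let $d$ be the effective dimension of the noise, $\delta$ the failure probability, and $\ell=\log(m/\delta)$. In units of the noise-to-signal ratio, finding a direction that helps all $m\ge2$ objectives takes $\Theta(\ell+\sqrt{d\ell}+\min\{m,d\})$ examples per objective. Dimension-free correction is thus impossible already for two Gaussian objectives, while the usual projection can need order $d$ examples where order $\sqrt d$ suffice. Certifiably removing harm of relative size $\gamma$, while changing the update by a fraction $\varepsilon$, takes $\Theta(\ell/\varepsilon^2+\sqrt{d\ell}/\varepsilon+\min\{m,d\}+\gamma^2d/\varepsilon^2)$ examples. These rates identify when removing harm is cheaper than detecting it.

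## 1 INTRODUCTION

A common way to limit forgetting is to estimate the gradients of protected losses on stored examples and to project each update accordingly (Lopez-Paz & Ranzato, 2017; Chaudhry et al., 2019). Anonymous (2027, Theorem 5) explain why this can help even when the estimates are poor. In a Gaussian model, deciding whether a proposal $\Delta$ raises a loss with gradient $G$ requires a sample size proportional to $1/\cos^2\angle(G,\Delta)$. A correction along the sample mean $\widehat G$ helps as soon as $\langle G,\widehat G\rangle>0$, whatever the angle.

That theorem concerns the sign of the benefit for a single objective. A corrected update may still be harmful, and exponential confidence is obtained only for Gaussian gradients, although the same paper measures very heavy tails. Its multi-objective controller, DFRC-MC, is not covered either. We address these points together and prove matching lower bounds. We contribute:

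- The minimax rates of correction and of certified removal, with no logarithmic gaps. The upper bounds need only finite covariance, and the lower bounds hold for Gaussian gradients with known covariance (Section 3).
- A quadratic separation from the plug-in projection, the sharp dependence on gradient norms in the Gaussian case, and the boundary of the detection–correction asymmetry (Sections 3.1–3.3).
- A controller that attains these rates, whose safety guarantee requires no alignment condition (Section 4).

## 2 RELATED WORK

The closest result is Theorem 5 of Anonymous (2027). Common descent directions underlie multiple-gradient descent (Désidéri, 2012), whose plug-in stochastic version is known to be biased (Liu & Vicente, 2019; Fernando et al., 2022). Chen et al. (2023) and Xiao et al. (2023) debias the Gram matrix with two independent samples, an idea that we use. These works, and recent refinements such as Huang & Chen (2026), bound Pareto stationarity or the distance to the exact direction. Estimating every gradient in norm (Lugosi & Mendelson, 2019) gives a common descent direction at the rate $d+\ell$, which our rate improves whenever $m+\ell\ll d$.

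Calibrating a constraint on held-out data follows Hong et al. (2017) and Lam & Qian (2019). Square-root dependence on dimension is familiar from signal detection, as are the mixture arguments in our lower bounds (Baraud, 2002; Ingster & Suslina, 2003; Blanchard & Fermanian, 2021). Our vector estimator applies the subset rule of Allouah et al. (2023) to block means. Its analysis adapts the resilience and stability arguments of Steinhardt et al. (2018) and Diakonikolas et al. (2020).

## 3 UNDERSTANDING THE COST OF CORRECTION

This section defines three tasks, gives their sample complexities in Theorem 1, and examines the consequences. All proofs are deferred to Appendix A.

**Problem setup.** Fix a proposal $\Delta\in\mathbb R^p\setminus\{0\}$ and let $v=\Delta/\|\Delta\|$. For each objective $j\in[m]$ we observe $N$ i.i.d. per-example gradients with mean $G_j$ and covariance $\Sigma_j$. The $m$ samples are independent. An instance is *admissible* if
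$$\|\Sigma_j\|_{\rm op}\le\sigma^2,\qquad \operatorname{tr}\Sigma_j\le d\sigma^2\qquad(j\in[m]).$$
Let $\Lambda$ be the probability simplex in $\mathbb R^m$ and write $G(\lambda)=\sum_j\lambda_jG_j$. The *signal* and the *harm* are
$$g_*=\min_{\lambda\in\Lambda}\|G(\lambda)\|,\qquad h=\max_j\langle G_j,v\rangle .$$
A direction that helps every objective exists exactly when $g_*>0$, and then $g_*=\max_{\|w\|=1}\min_j\langle G_j,w\rangle$. For $m=1$ we have $g_*=\|G_1\|$ and $h/g_*=\cos\angle(G_1,\Delta)$.

Procedures may be randomized and know all parameters of the class. Each requirement below must hold with probability at least $1-\delta$ on every admissible instance to which it applies.

- **Detection.** Report the sign of $h$ whenever $g_*\ge g$ and $|h|\ge\gamma g$.
- **Correction.** Return a unit vector $w$ with $\min_j\langle G_j,w\rangle>\alpha g$ whenever $g_*\ge g$.
- **Removal.** Return $U$ such that (a) $\max_j\langle G_j,U\rangle\le0$, with no condition on the means, and (b) $\|U-\Delta\|\le\varepsilon\|\Delta\|$ whenever $g_*\ge g$ and $h\le\gamma g$.

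Requirement (a) makes the removal *certified*, and (b) rules out always returning $U=0$. Let $N_{\rm det}$, $N_{\rm cor}$ and $N_{\rm rem}$ be the smallest $N$ for which each task is solvable. We write $c,C$ for positive universal constants and $\asymp$ for equality up to such constants.

**Theorem 1** (Minimax detection, correction, and removal)**.** *Let $m,d\ge1$ and $p\ge d+3$ be integers. Let $\sigma\ge g>0$, $0<\delta\le1/10$, $0\le\alpha\le1/2$, and $0<2\gamma\le\varepsilon\le1/2$. Put $\ell=\log(m/\delta)$ and $\kappa=\min\{m,d\}$.*

(i) Detection. *For every $m\ge1$,*
$$N_{\rm det}\asymp\frac{\sigma^2}{g^2}\cdot\frac{\ell}{\gamma^2}.\tag{1}$$

(ii) Correction. *For every $m\ge2$, and as an upper bound also for $m=1$,*
$$N_{\rm cor}\asymp\frac{\sigma^2}{g^2}\Big(\ell+\sqrt{d\ell}+\kappa+\alpha^2d\Big).\tag{2}$$

(iii) Removal. *For every $m\ge1$,*
$$N_{\rm rem}\asymp\frac{\sigma^2}{g^2}\Big(\frac{\ell}{\varepsilon^2}+\frac{\sqrt{d\ell}}{\varepsilon}+\kappa+\frac{\gamma^2d}{\varepsilon^2}\Big).\tag{3}$$

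*The upper bounds hold for every $p$. The lower bounds hold even if the gradients are Gaussian with a known common covariance.*

**Remark 1.** Part (i) is a standard testing rate and serves as the benchmark. Parts (ii) and (iii) are the main results. The correction bound of Anonymous (2027) is the case $m=1$, $\alpha=0$, where it gives $\sigma^2/(g^2\delta)$ examples in general and $2(\sigma^2/g^2)\log(1/\delta)$ for Gaussian gradients. Already for $m=1$, Eq. (3) replaces a positive benefit by complete removal, with logarithmic dependence on $1/\delta$ under heavy tails. The condition $\varepsilon\ge2\gamma$ is within a factor of two of what is needed when the gradients are known exactly.

### 3.1 The Impact of a Second Objective

For one Gaussian objective, the cost of a helpful direction does not depend on $d$.

**Q1: Does correction remain dimension-free when objectives conflict?**

By Eq. (2) it does not: two objectives already cost order $\sqrt d$. The projection used by DFRC-MC can cost much more.

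**Proposition 2** (Failure of the plug-in projection)**.** *For every $d$ there is an admissible Gaussian instance with $m=2$, $\sigma=1$, $g_*\ge1/\sqrt{10}$ and $h=1/100$ with the following property. Let $Y_1,Y_2$ be the sample means, and let $U$ be the Euclidean projection of $\Delta$ onto $\{U:\langle Y_j,U\rangle\le0,\ j=1,2\}$. If $d\to\infty$ and $N=o(d)$, then*
$$\Pr\big[\langle G_1,U\rangle>\langle G_1,\Delta\rangle>0\big]\to1 .$$

**Remark 2.** On these instances the projection increases the harm. By Eq. (3), at any fixed confidence, $O(\sqrt d)$ examples suffice to remove the harm to both objectives while changing the proposal by at most $10\%$.

### 3.2 The Impact of Gradient Norms

The lower bound $\min\{m,d\}$ uses gradients much longer than $g_*$. Such gradients are natural, since $m$ orthogonal gradients of equal length have norm $\sqrt m\,g_*$.

**Q2: Are many objectives cheaper to protect when their gradients are short?**

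For Gaussian gradients the dependence on length can be determined as well.

**Theorem 3** (Bounded gradient norms)**.** *In the setting of Theorem 1, restrict attention to Gaussian gradients. Wherever $g_*\ge g$ is assumed, assume also that $\max_j\|G_j\|\le Kg$, where $K\ge100$. Then Eqs. (1)–(3) hold with*
$$\kappa=\min\big\{d,\ K^2\log(1+m/K^2)\big\}.$$

**Remark 3.** For bounded $K$, the number of objectives enters only through $\log m$. For $K^2\ge m$, the rates are those of Theorem 1.

### 3.3 The Boundary of the Asymmetry

As the harm shrinks, detection becomes more expensive and removal becomes cheaper.

**Q3: When can harm be removed with less data than it takes to detect it?**

Dividing Eq. (3) by Eq. (1) gives the answer.

**Corollary 4** (Detection–removal threshold)**.** *Under either theorem, with $y=(\gamma^2/\varepsilon)\sqrt{d/\ell}$,*
$$\frac{N_{\rm rem}}{N_{\rm det}}\asymp\frac{\gamma^2}{\varepsilon^2}+y+y^2+\frac{\gamma^2\kappa}{\ell}.$$
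*Hence, along any sequence of parameters, $N_{\rm rem}=o(N_{\rm det})$ if and only if*
$$\gamma=o\Big(\min\big\{\varepsilon,\ (\varepsilon^2\ell/d)^{1/4},\ (\ell/\kappa)^{1/2}\big\}\Big).$$

**Remark 4.** For fixed $m$, $\varepsilon$ and $\delta$, the critical cosine is $d^{-1/4}$. Well below this value, removal is cheaper than detection. Well above it, the asymmetry reverses.

## 4 CERTIFIED RISK CONTROL

The controller divides each sample into three parts of size $n=\lfloor N/3\rfloor$. The first supplies candidate directions, the second weights them, and the third sets the length of the correction. Define
$$t=\lceil\log_2(100m^2/\delta)\rceil,\qquad k=\lceil8t+\sqrt{dt}+2\kappa\rceil,$$
$$\zeta=8\sigma\sqrt{t/n},\qquad \eta=C_1\sigma\sqrt{k/n},\qquad R=\eta\sqrt{1+d/k},$$
where $C_1\ge12$ is a sufficiently large universal constant. Assume $n\ge k$. Since $t(k+d)\le2k^2$,
$$\zeta R\le\eta^2\qquad\text{and}\qquad\zeta\le\eta.\tag{4}$$
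In this section $\kappa=\min\{m,d\}$. Ties and free choices are resolved by fixed measurable rules.

### 4.1 Estimation under Heavy Tails

For a fixed $f$ with $\|f\|\le1$, the *scalar estimate* of $\langle G_j,f\rangle$ is the median of $8t$ block means of the projected gradients. By Chebyshev's inequality, each block errs by more than $\zeta$ with probability at most $1/4$. By Hoeffding's inequality, the median does so with probability at most $2^{-t}$.

For the *vector estimate*, form $k$ block means. Select the $\lceil k/2\rceil$ of them whose empirical covariance has the smallest operator norm, and return their average.

**Lemma 5** (Accuracy on a fixed subspace)**.** *Let $V$ be a fixed subspace with $\min\{\dim V,d\}\le k$ and orthogonal projector $P_V$. With probability at least $1-8\cdot2^{-t}$, the vector estimate $A$ of $G_j$ satisfies*
$$\|A-G_j\|\le R,\qquad\|P_V(A-G_j)\|\le\eta .$$

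The estimate does not use $V$, so $V$ may contain the unknown gradients.

### 4.2 A Common Correction Direction

Let $\widehat G_1,\dots,\widehat G_m$ be the vector estimates from the first part. Let $S$ be their span, and let $S_i$ be the span with $\widehat G_i$ omitted. Choose a unit vector $f_i\in S$ orthogonal to $S_i$, or put $f_i=0$ if $S_i=S$.

From the second part, compute vector estimates $A_j$ of $G_j$ and scalar estimates $\mu_{ji}$ of $\langle G_j,f_i\rangle$. Choose $\widetilde G_j\in S$ with
$$\|\widetilde G_j-P_SA_j\|\le\eta,\qquad|\langle\widetilde G_j,f_i\rangle-\mu_{ji}|\le\zeta\quad(i\in[m]),\tag{5}$$
or put $\widetilde G_j=0$ if no such point exists. Form $\Gamma_{ji}=\langle\widetilde G_j,\widehat G_i\rangle$ and choose $\lambda\in\Lambda$ with
$$(\Gamma\lambda)_j\ge\lambda^\top\Gamma\lambda\qquad(j\in[m]).\tag{6}$$
The solutions of Eq. (6) are the fixed points of $\lambda\mapsto\Pi_\Lambda(\lambda-\Gamma\lambda)$, where $\Pi_\Lambda$ is Euclidean projection, so one exists by Brouwer's theorem. Let $w$ be the unit vector along $\widehat G(\lambda)=\sum_i\lambda_i\widehat G_i$, chosen arbitrarily if this sum vanishes.

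**Proposition 6** (Benefit to every objective)**.** *If $g_*\ge g\ge50\eta$, then with probability at least $1-\delta/2$,*
$$\min_j\langle G_j,w\rangle\ge\frac{0.89\,g^2}{g+R}.$$

**Remark 5.** The estimation error $R$ may far exceed the signal. The scalar constraints in Eq. (5) make this tolerable: inside $S$, the error of $\widehat G_i$ lies within $\eta$ of the known line spanned by $f_i$.

### 4.3 The Length of the Correction

From the third part, compute scalar estimates $\widehat h_j$ of $\langle G_j,v\rangle$ and $\widehat\phi_j$ of $\langle G_j,w\rangle$. With $H=\max_j(\widehat h_j+\zeta)_+$ and $\Phi=\min_j\widehat\phi_j-\zeta$, execute
$$U=\begin{cases}\Delta,&H=0,\\ \Delta-\|\Delta\|(H/\Phi)\,w,&0<H<\Phi,\\ 0,&\text{otherwise.}\end{cases}\tag{7}$$

**Proposition 7** (Safety and distortion)**.** *On every admissible instance, $\max_j\langle G_j,U\rangle\le0$ with probability at least $1-\delta/2$. If $g_*\ge g\ge50\eta$, then with probability at least $1-\delta$ this holds together with*
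$$\frac{\|U-\Delta\|}{\|\Delta\|}\le\frac54\cdot\frac{(h+2\zeta)_+\,(g+R)}{g^2}.\tag{8}$$

**Remark 6.** Suppose the protected losses have $\beta$-Lipschitz gradients. Since $\|U\|\le2\|\Delta\|$, their second-order remainders are at most $2\beta\|\Delta\|^2$. Adding $2\beta\|\Delta\|$ to every $\widehat h_j$ therefore certifies that the losses themselves do not increase. Eq. (8) then holds with $h+2\beta\|\Delta\|$ in place of $h$.

## 5 CONCLUSION

We obtained the minimax sample complexities of correction and certified removal for any number of objectives, and located the boundary of the detection–correction asymmetry. The rates are worst-case over a covariance class. For a merely positive benefit to one objective, the directional bound of Anonymous (2027) can be smaller. Our controller needs the bounds $\sigma$ and $d$, and a proposal independent of the reference data. The results are statistical: we give neither a polynomial-time implementation nor experiments, and we do not know whether Theorem 3 extends to heavy tails.

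## A PROOFS

### A.1 The vector estimate

We use control by two points (Talagrand, 1995, Theorem 3.1.1). Let $\mathcal A$ have probability at least $1/2$ under a product measure. Then, with probability at least $1-4\cdot2^{-t}$, a random point $\xi$ admits $y,y'\in\mathcal A$ such that $\xi_i\in\{y_i,y_i'\}$ for all but at most $t$ indices $i$.

*Proof of Lemma 5.* Let $X_1,\dots,X_k$ be the means of blocks of size $\lfloor n/k\rfloor$. Put $\xi_i=X_i-G_j$ and $\nu^2=2\sigma^2k/n$. For a subspace $W$, let $q=\min\{\dim W,d\}$ and
$$Z_W=\sup_{x\in W,\ \|x\|\le1}\sum_i|\langle x,\xi_i\rangle| .$$
We have $\mathbb E|\langle x,\xi_i\rangle|\le\nu$ and $\mathbb E\|P_W\xi_i\|^2\le q\nu^2$. Symmetrization and contraction, with independent signs $\epsilon_i$, give
$$\mathbb EZ_W\le k\nu+2\,\mathbb E\Big\|\sum_i\epsilon_iP_W\xi_i\Big\|\le k\nu+2\nu\sqrt{kq}.$$
Apply control by two points to $\{Z_W\le2\mathbb EZ_W\}$. With probability at least $1-4\cdot2^{-t}$, there is a set $T_W$ of at most $t$ indices such that
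$$\sum_{i\notin T_W}|\langle x,\xi_i\rangle|\le12\nu\sqrt{k\max\{k,q\}}\;\|x\|\qquad(x\in W).\tag{9}$$
Assume from now on that this holds for both $W=\mathbb R^p$ and $W=V$.

*A subset with small covariance.* This step follows the usual proof of the little Grothendieck inequality. Put $I=[k]\setminus T_{\mathbb R^p}$ and $B=12\nu\sqrt{k(k+d)}$. For positive semidefinite $\Omega$ of trace one, averaging Eq. (9) over $x\sim\mathcal N(0,\Omega)$ gives
$$\sum_{i\in I}(\xi_i^\top\Omega\xi_i)^{1/2}\le\sqrt{\pi/2}\,B\le2B.$$
At most $k/16$ terms exceed $32B/k$, and the squares of the others sum to at most $64B^2/k$. By the minimax theorem, there are weights $\omega\in[0,1]^I$ with
$$\sum_{i\in I}(1-\omega_i)\le k/16,\qquad\Big\|\sum_{i\in I}\omega_i\xi_i\xi_i^\top\Big\|_{\rm op}\le64B^2/k.$$
The set $I_0=\{i\in I:\omega_i\ge1/2\}$ thus has at least $k-t-k/8\ge3k/4$ elements, and
$$\Big\|\sum_{i\in I_0}\xi_i\xi_i^\top\Big\|_{\rm op}\le L^2:=128B^2/k=C\nu^2(k+d).$$

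*The two error bounds.* Let $\widehat I$ be the selected set. Centering at the empirical mean only reduces a second-moment matrix. Comparison with a subset of $I_0$ therefore gives $\|\sum_{i\in\widehat I}(X_i-A)(X_i-A)^\top\|_{\rm op}\le L^2$. By Cauchy–Schwarz,
$$\Big\|\sum_{i\in J}(X_i-A)\Big\|\le L\sqrt{|J|}\quad(J\subseteq\widehat I),\qquad\Big\|\sum_{i\in J}\xi_i\Big\|\le L\sqrt{|J|}\quad(J\subseteq I_0).$$
Taking $J=\widehat I\cap I_0$, which has at least $k/4$ elements, yields $\|A-G_j\|\le4L/\sqrt k\le R$ for large $C_1$.

Next, $\sum_{i\in\widehat I}(X_i-A)=0$ implies
$$|\widehat I\setminus T_V|\,(A-G_j)=\sum_{i\in\widehat I\setminus T_V}\xi_i+\sum_{i\in\widehat I\cap T_V}(X_i-A).$$
Use $|\widehat I\setminus T_V|\ge3k/8$, Eq. (9) for $V$, and $t(k+d)\le2k^2$ to obtain
$$\|P_V(A-G_j)\|\le\frac8{3k}\big(12k\nu+L\sqrt t\big)\le C\nu\le\eta.\qquad\square$$

### A.2 The controller

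*Proof of Proposition 6.* Put $e_i=\widehat G_i-G_i$. We first show that, with probability at least $1-\delta/2$, for all $i,j$ and all $\lambda\in\Lambda$,
$$\|e_i\|\le R,\qquad|\langle e_i,G(\lambda)\rangle|\le\eta\|G(\lambda)\|,\tag{10}$$
$$|\langle\widetilde G_j-G_j,\widehat G(\lambda)\rangle|\le2\eta\|G(\lambda)\|+4\eta^2.\tag{11}$$

The subspace $V_i=S_i+\operatorname{span}(G_1,\dots,G_m)$ has dimension below $2m$ and is independent of the sample of objective $i$. Lemma 5, applied conditionally on $V_i$, gives Eq. (10) and also $\|P_{S_i}e_i\|\le\eta$.

Now condition on the first part. Lemma 5 with $V=S$ and the scalar guarantees show that $P_SG_j$ satisfies Eq. (5). The total failure probability so far is at most $(16m+m^2)2^{-t}\le\delta/2$. Outside this event, $E_j=\widetilde G_j-P_SG_j$ lies in $S$, with $\|E_j\|\le2\eta$ and $|\langle E_j,f_i\rangle|\le2\zeta$. Since $P_S=P_{S_i}+f_if_i^\top$, Eq. (4) gives
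$$|\langle E_j,e_i\rangle|\le\|E_j\|\,\|P_{S_i}e_i\|+|\langle E_j,f_i\rangle|\,\|e_i\|\le2\eta^2+2\zeta R\le4\eta^2 .$$
Because $\widehat G(\lambda)\in S$, the inner product in Eq. (11) equals $\langle E_j,G(\lambda)\rangle+\sum_i\lambda_i\langle E_j,e_i\rangle$. This proves Eq. (11).

Let $\lambda$ solve Eq. (6) and put $x=\|G(\lambda)\|\ge g\ge50\eta$. Apply Eq. (11) to both sides of Eq. (6), and then use Eq. (10):
$$\langle G_j,\widehat G(\lambda)\rangle\ge\langle G(\lambda),\widehat G(\lambda)\rangle-4\eta x-8\eta^2\ge x^2-5\eta x-8\eta^2\ge0.89x^2 .$$
Finally, $\|\widehat G(\lambda)\|\le x+R$, and $x^2/(x+R)$ increases with $x$. $\square$

*Proof of Proposition 7.* Conditionally on $w$, all $2m$ scalar estimates from the third part are within $\zeta$ of their targets with probability at least $1-\delta/2$. On this event,
$$h\le H\le(h+2\zeta)_+,\qquad\min_j\langle G_j,w\rangle-2\zeta\le\Phi\le\min_j\langle G_j,w\rangle .$$
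In the first two cases of Eq. (7), $\langle G_j,U\rangle\le\|\Delta\|(h-H)\le0$. In the third, $U=0$. This proves safety.

If $g\ge50\eta$, Eq. (4) gives $2\zeta(g+R)\le2\eta g+2\eta^2\le0.05g^2$. On the event of Proposition 6, it follows that $\Phi\ge0.8g^2/(g+R)>0$. In all three cases $\|U-\Delta\|\le\|\Delta\|H/\Phi$, which proves Eq. (8). $\square$

### A.3 Upper bounds in Theorems 1 and 3

*Theorem 1.* Note that $t\asymp\ell$, and put $s_0=ng^2/\sigma^2$. For detection, report the sign of $\max_j\widehat h_j$. This needs only $n\ge8t$ and $\zeta<\gamma g$, and both hold once $s_0>64t/\gamma^2$.

For the other tasks, suppose $s_0\ge C(\ell+\sqrt{d\ell}+\kappa)$. Then $g\ge50\eta$, and $n\ge k$ because $\sigma\ge g$. Moreover,
$$1+R/g\le1.02+C_1\sqrt{d/s_0}.$$
If also $s_0\ge C\alpha^2d$, then $\alpha(1+R/g)<0.89$, so Proposition 6 solves the correction task.

For removal, when $h\le\gamma g$, the right side of Eq. (8) is at most
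$$\tfrac54\big(\gamma+16\sqrt{t/s_0}\big)\big(1.02+C_1\sqrt{d/s_0}\big).$$
The first term of the expanded product is $1.275\gamma\le0.64\varepsilon$. Each of the other three is at most $\varepsilon/10$ once $s_0\ge C(\ell/\varepsilon^2+\sqrt{d\ell}/\varepsilon+\gamma^2d/\varepsilon^2)$. $\square$

*Theorem 3.* Use the new value of $\kappa$, and let $\widehat G_j$ and $\widetilde G_j$ be the sample means of the first two parts. It suffices to verify Eqs. (10) and (11), since the remaining arguments use nothing else about these estimates.

Bellec (2017, Proposition 1) shows that the convex hull of $M\ge2$ points of the unit ball, intersected with the centered ball of radius $\rho\le1$, has Gaussian width at most
$$\min\Big\{4\sqrt{\max\{1,\log(4eM\rho^2)\}},\ \rho\sqrt M\Big\}.$$
Let $\mathcal T=\{G(\lambda)/\|G(\lambda)\|:\lambda\in\Lambda\}$. The set $\mathcal T/K$ lies in the ball of radius $1/K$ and in the convex hull of $0$ and the points $G_j/(Kg)$. Hence $\mathcal T$ has width at most $CK\sqrt{\log(1+m/K^2)}$.

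Each sample-mean error $e$ is Gaussian with covariance at most $(\sigma^2/n)I$, and $\mathbb E\|e\|\le\sigma\sqrt{d/n}$. Gaussian comparison therefore gives $\mathbb E\sup_{x\in\mathcal T}\langle e,x\rangle\le C\sigma\sqrt{\kappa/n}$. By Gaussian concentration, $\sup_{x\in\mathcal T}|\langle e,x\rangle|\le\eta$ and $\|e\|\le R$, except with probability $3\cdot2^{-t}$. Conditionally on the first part, $|\langle\widetilde G_j-G_j,e_i\rangle|\le\zeta\|e_i\|$ except with probability $2^{-t}$. A union bound and Eq. (4) give Eqs. (10) and (11) with probability at least $1-\delta/2$. $\square$

### A.4 Lower bounds: setup and detection

Rescale so that $g=\|\Delta\|=1$. Work in an orthogonal sum $\mathbb R^d\oplus\operatorname{span}(v,b,b')$, where $v,b,b'$ are orthonormal. Let the gradients be Gaussian with covariance $(\sigma^2/4)I$ on this subspace, which is admissible because $(d+3)/4\le d$. By sufficiency, the data are
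$$Y_j\sim\mathcal N(G_j,I/s),\qquad s=4N/\sigma^2 .$$
It is enough to bound $s$ below by each term of the claimed rates separately. Except in Step 4 below, every instance on which we use the condition $g_*\ge1$ has means of norm below $100$. The arguments thus cover both theorems.

Put $\ell_M=\max\{\frac15\log(1/\delta),\ \log(1+M/4)\}$, so that $\ell_M\ge c\ell$ for $M\ge m/2$.

**Lemma 8** (Hidden shift)**.** *Let $Q$ be a law of possibly random means and the resulting data. Fix a set $\mathcal J$ of $M$ objectives and a vector $z$ with $s\|z\|^2\le\ell_M$. Let $P_j$ be obtained by adding $z$ to the mean of objective $j$. Let $\mathcal E$ be an event determined by the unshifted means, the data, and the procedure's randomness. If $P_j(\mathcal E)\le\delta$ for all $j\in\mathcal J$, then $Q(\mathcal E)\le2/5$.*

*Proof.* Cauchy–Schwarz gives $Q(\mathcal E)^2\le\delta e^{s\|z\|^2}$. If the first term attains $\ell_M$, this yields $Q(\mathcal E)\le\delta^{2/5}<2/5$. Otherwise, let $\overline P$ be the average of the $P_j$. The ratios $dP_j/dQ$ are independent under $Q$, so $\chi^2(\overline P\,\|\,Q)=(e^{s\|z\|^2}-1)/M\le1/4$. Total variation is at most $\frac12\sqrt{\chi^2}$, and hence $Q(\mathcal E)\le\delta+1/4<2/5$. $\square$

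**Lemma 9** (Alignment)**.** *Let $u$ be uniform on $\{\pm q^{-1/2}\}^q$, and suppose the data depend on $u$ only through one observation $\mathcal N(au,I/s)$. Then $\mathbb E\|\mathbb E[u\mid\mathrm{data}]\|^2\le2a^2s/q$. If a procedure returns $x$ with $\Pr[\|x\|\le1,\ \langle u,x\rangle\ge\theta]\ge1/4$ for some $\theta\ge0$, then*
$$\theta^2\le\min\{1,\ 4(2a^2s+1)/q\}.$$

*Proof.* Put $\tau=a^2s/q$. Each sign $\epsilon$ of $u$ is observed as $y=\sqrt\tau\,\epsilon+Z$, with $Z$ standard normal. Its posterior mean $\tanh(\sqrt\tau\,y)$ has second moment at most $\min\{1,\tau(1+\tau)\}\le2\tau$, which proves the first claim. The posterior is a product measure with covariance at most $I/q$. After replacing $x$ by zero when $\|x\|>1$, we obtain $\theta^2/4\le\mathbb E\langle u,x\rangle^2\le2\tau+1/q$. The bound $\theta\le1$ is Cauchy–Schwarz. $\square$

*Detection.* Under $Q$, let every mean be $b-\gamma v$, and take $z=2\gamma v$. Then $g_*\ge1$ throughout, while $h=-\gamma$ under $Q$ and $h=\gamma$ under each $P_j$. Lemma 8, applied to the event that a negative sign is reported, forces $4\gamma^2s>\ell_m$. $\square$

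### A.5 Lower bound for correction

Let $m\ge2$, and let $w$ be the output of a valid procedure. Unless stated otherwise, $u$ is uniform on $\{\pm d^{-1/2}\}^d$.

**Step 1: $s\ge c\ell$.** Take $z_0,z_1,z_2\in\operatorname{span}(b,b')$ of norm $2$ with sum zero. The segment between any two of them has distance $1$ from the origin and squared length $12$. Under $Q$, let every mean be $z_0$, so that $Q[\langle z_0,w\rangle\le0]\le1/10$.

If $12s\le\ell_m$, Lemma 8 with shift $z_i-z_0$ gives $Q[\langle z_i,w\rangle\le0]\le2/5$ for $i=1,2$. One of these three events always occurs, which is a contradiction. In particular $s\ge c$, so $s+1\le Cs$ in the remaining steps.

**Step 2: $s\ge c\sqrt{d\log(1/\delta)}$.** Under $Q$, let $G_1=3b$, $G_2=-3b$, and $G_j=3b'$ for $j>2$. By symmetry between the first two objectives, we may assume that $\mathcal E=\{\langle b,w\rangle\le0\}$ has $Q(\mathcal E)\ge1/2$.

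Let $P$ be the mixture obtained by replacing $G_2$ with $-3b+3u$. The unit vector $(b+b'+2u)/\sqrt6$ shows that $g_*\ge1$ under $P$, so $P(\mathcal E)\le\delta$. Put $\tau=9s/d$. Data processing and the inequality $\log\cosh x\ge x^2/2-x^4/12$ give, for standard normal $Z$,
$$\frac12\log\frac1{4\delta}\le\mathrm{KL}(Q\,\|\,P)=d\Big(\frac\tau2-\mathbb E\log\cosh(\sqrt\tau Z)\Big)\le\frac{d\tau^2}4=\frac{81s^2}{4d}.$$

**Step 3: $s\ge c\sqrt{d\log m}$.** By Steps 1 and 2, we may assume that $d$ and $m$ exceed large universal constants. Put $\tau=24^2s/d$. If $\tau>1/4$, then $s\ge cd$, and the claim follows with Step 1. It therefore suffices to derive a contradiction from
$$\tau\le1/4,\qquad216\,d\tau^2\le\tfrac12\log m.\tag{12}$$

*An infeasible cycle.* Draw distinct indices $J_0,\dots,J_4\in[m]$ uniformly, and independent copies $u_0,\dots,u_4$ of $u$. Subscripts are taken modulo $5$. Under $P$, let
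$$G_{J_0}=-6b+24(u_0-u_1),\qquad G_{J_l}=2b+24(u_l-u_{l+1})\quad(l\ne0),$$
and let all other means be $2b$. The five special means sum to zero. Hence, for some fixed $i$, the event $\mathcal E=\{\langle G_{J_i},w\rangle\le0\}$ has $P(\mathcal E)\ge1/5$. Choose $i'\in\{i+2,i+3\}\setminus\{0\}$, and define $Q$ by replacing $G_{J_{i'}}$ with $2b$.

*The replacement restores the signal.* By Chebyshev's inequality, all pairwise inner products of the $u_l$ are at most $1/8$ in absolute value, except with probability $640/d\le1/50$. Their Gram matrix is then at least $I/2$.

Consider a convex combination of the means under $Q$. Let $\lambda_l$ be the weight on $J_l$ for $l\ne i'$, and put $\lambda_{i'}=0$. The combination equals
$$2(1-4\lambda_0)\,b+24\sum_la_lu_l,\qquad a_l=\lambda_l-\lambda_{l-1}.$$
Since $\lambda_0$ is a sum of at most four of the $a_l$, we have $\|a\|\ge\lambda_0/2$. The norm of the combination is thus at least $\max\{2|1-4\lambda_0|,\ 8\lambda_0\}\ge1$. It follows that $Q(\mathcal E)\le\delta+1/50\le0.12$.

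*The replacement is hidden.* Let $\mathcal F$ be generated by $(J_l,Y_{J_l})$ for $l\ne i'$ and by $u_l$ for $l\notin\{i',i'+1\}$. These variables have the same law under $P$ and $Q$. They determine $G_{J_i}$, because $\{i,i+1\}$ and $\{i',i'+1\}$ are disjoint.

Put $z=24\sqrt s\,(u_{i'}-u_{i'+1})$ and $\mu=\mathbb E[z\mid\mathcal F]$. Each of $u_{i'}$ and $u_{i'+1}$ enters $\mathcal F$ through a single neighboring observation. Their posterior means are independent and centered, so Lemma 9 gives $\mathbb E\|\mu\|^2\le4d\tau^2$.

Given $\mathcal F$, the coordinates of $z$ are independent and bounded by $2\sqrt\tau$. Let $z'$ be a conditionally independent copy. Since $e^y\le1+y+y^2$ for $|y|\le1$,
$$\mathbb E\big[e^{\langle z,z'\rangle}\mid\mathcal F\big]\le\prod_{r=1}^d(1+\mu_r^2+16\tau^2)\le\exp(\|\mu\|^2+16d\tau^2).$$
Under $Q$, the remaining $m-4$ observations all have mean $2b$. Under $P$, a uniformly chosen one is shifted by $z/\sqrt s$. Their conditional laws therefore satisfy
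$$\chi^2(P\,\|\,Q\mid\mathcal F)=\frac{\mathbb E[e^{\langle z,z'\rangle}\mid\mathcal F]-1}{m-4}.$$
With probability at least $49/50$ we have $\|\mu\|^2\le200d\tau^2$, and then Eq. (12) bounds this divergence by $\sqrt m/(m-4)$. The event $\mathcal E$ depends only on $\mathcal F$, these observations, and the procedure's randomness. For large $m$ we conclude that $Q(\mathcal E)\ge1/5-2/50=0.16$, a contradiction.

**Step 4: $s\ge c\kappa$.** By Step 1 we may assume $m\ge6$. Read $K=\infty$ for Theorem 1, and put
$$J=\min\Big\{d,\ \Big\lfloor\frac{m-1}5\Big\rfloor,\ \Big\lfloor\frac{K^2}{20}\Big\rfloor\Big\},\qquad r=\min\Big\{\Big\lfloor\frac dJ\Big\rfloor,\ \Big\lfloor\log_5\frac{m-1}J\Big\rfloor\Big\},\qquad q=Jr .$$
Then $r\ge1$, $q\le d$ and $J5^r\le m-1$. Also $q\ge c\kappa$. Indeed, if one of the first two terms attains $J$, then $q\ge c\min\{m,d\}\ge c\kappa$. Otherwise $J\asymp K^2$ and $(m-1)/J\ge\max\{5,10m/K^2\}\ge1+m/K^2$, which gives the same conclusion.

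Split the first $q$ coordinates into $J$ groups of size $r$. In each group, take a $1/2$-net of the unit sphere with at most $5^r$ points. Let $u$ be uniform on $\{\pm q^{-1/2}\}^q$ and put $G_1=9u-3b$. Let the other means run through the vectors $3(b-\sqrt J\,y)$ for all net points $y$, with repetitions if needed. All means have norm at most $K-1$. Each group of $u$ has norm $J^{-1/2}$, so the unit vector $(2b+u)/\sqrt5$ shows that $g_*\ge1$.

Suppose $w$ has positive inner product with every mean. Let $w_0=\langle b,w\rangle$, and let $w'$ consist of the first $q$ coordinates of $w$. The net constraints force every group of $w'$ to have norm below $2w_0/\sqrt J$, so $\|w'\|<2w_0$. The constraint from $G_1$ gives $\langle u,w'\rangle>w_0/3$. Lemma 9 with $x=w'/(2w_0)$ and $\theta=1/6$ yields $s\ge cq$.

**Step 5: $s\ge c\alpha^2d$.** Take $G_1=2u$ and $G_j=2b$ for $j\ge2$. Then $g_*\ge1$, and success implies $\langle u,w\rangle>\alpha/2$. Apply Lemma 9. $\square$

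### A.6 Lower bound for removal

Let $U$ be the output of a valid procedure, and put $D=v-U$. When $\|D\|\le\varepsilon$, we have $\langle v,U\rangle\ge1/2$. With $u$ uniform on $\{\pm d^{-1/2}\}^d$, define $Q$ as follows.

- If $m=1$, let $G_1=u+\gamma v$ and $\mathcal J=\{1\}$.
- If $m\ge2$, let $G_1=4u-2b$, and let $G_j=2b+\gamma v$ for $j\in\mathcal J=\{2,\dots,m\}$.

In both cases $h=\gamma$. The unit vectors $u$ and $(u+b)/\sqrt2$, respectively, show that $g_*\ge1$.

Put $M=|\mathcal J|$ and $\vartheta=\sqrt{\ell_M/s}$. Requirement (a) still applies after any mean in $\mathcal J$ is shifted by $\vartheta v$. Lemma 8 therefore gives $Q[\langle G_m+\vartheta v,U\rangle>0]\le2/5$. So, with $Q$-probability at least $3/5-2\delta\ge1/4$,
$$\langle G_m+\vartheta v,U\rangle\le0,\qquad\langle G_1,U\rangle\le0,\qquad\|D\|\le\varepsilon .$$
For $m=1$ these inequalities imply $\langle u,D\rangle\ge(\gamma+\vartheta)/2$. For $m\ge2$ they imply $4\langle u,D\rangle\ge2\langle b,D\rangle\ge(\gamma+\vartheta)/2$. In either case, Lemma 9 with $x=D/\varepsilon$ gives
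$$\frac{\gamma^2+\ell_M/s}{64\varepsilon^2}\le\min\Big\{1,\ \frac{4(32s+1)}d\Big\}.$$
The first bound yields $s\ge c\ell/\varepsilon^2$, and hence $32s+1\le Cs$. The second then yields both $s\ge c\sqrt{d\ell}/\varepsilon$ and $s\ge c\gamma^2d/\varepsilon^2$.

It remains to prove $s\ge c\kappa$, for which we may assume $m\ge6$. Add $\gamma v$ to every mean $G_j$ of Step 4. The new instance has $g_*\ge1$, $h=\gamma$, and norms at most $K$. With probability at least $1-2\delta$, the original means satisfy
$$\langle G_j,D\rangle\ge\gamma\langle v,U\rangle>0\qquad(j\in[m]).$$
The last paragraph of Step 4 does not use the norm of $w$, so it applies to $D$. This completes the proofs of Theorems 1 and 3. $\square$

### A.7 The plug-in projection

*Proof of Proposition 2.* Let $\Delta=v$, $h=1/100$, and
$$G_1=b+hv,\qquad G_2=-2b+b'+hv.$$
The unit vector $(b+3b')/\sqrt{10}$ shows that $g_*\ge1/\sqrt{10}$. Let the noise be standard Gaussian on a $d$-dimensional subspace orthogonal to $v,b,b'$. Then $\langle Y_j,v\rangle=h$ and $\langle G_1,Y_j\rangle=\langle G_1,G_j\rangle$.

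Let $\Gamma_0$ be the Gram matrix of $Y_1,Y_2$. Since $N=o(d)$, the law of large numbers gives $(N/d)\Gamma_0\to I$ in probability. Both entries of $\lambda=h\,\Gamma_0^{-1}(1,1)^\top$ thus equal $(hN/d)(1+o_P(1))$. When they are positive, the KKT conditions identify the projection as $U=v-\lambda_1Y_1-\lambda_2Y_2$. Hence
$$\langle G_1,U-\Delta\rangle=-\frac{hN}d\big(\langle G_1,G_1+G_2\rangle+o_P(1)\big)=\frac{hN}d\big(1-2h^2+o_P(1)\big),$$
which is positive with probability tending to one. $\square$
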